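\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\allowdisplaybreaks

\title{The Storage Cost of Security in Linear Two-Message A-XPIR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when security against communicating servers costs storage in asymmetric $X$-secure private information retrieval (A-XPIR). We study linear, single-round, zero-error schemes with $K=2$ messages and $N$ non-colluding servers. If every set of $X\geq 1$ servers may communicate, the costs per server are at least those of unsecured PIR with $g=N-X$ servers. For $g\geq 2$, we show that this bound gives the whole storage-rate region if and only if $g=2$. For $g=2$, the region is an explicit polygon with infinitely many corners. It is also the region of the four-server, two-link setting of Nomeir and Ulukus, so all other pairs of servers can be linked there at no cost. For $g\geq 3$, we prove that approaching capacity requires an average storage per server of at least $\frac{g+1}{2g}+\frac{g-2}{2g^2(2g-1)}$ times the database size, over any finite field and for any message length. Without security, $\frac{g+1}{2g}$ suffices. We give a secure scheme at that rate with storage $1-\frac{g-1}{2g^2}$. The exact minimum for $g\geq 3$ remains open.
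\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ servers while hiding its index from each server. The best download rate with replicated storage was found in \cite{c_pir}. In $X$-secure PIR (XPIR) \cite{csa}, no $X$ servers may learn anything about the messages. In the asymmetric version (A-XPIR) \cite{asymmetric}, this is required only for a given list of server sets, called communication links. The converse in \cite{csa} conditions on the contents of one link, which leaves a PIR problem on the other $g=N-X$ servers. We call this the \emph{conditioning bound}. It is shown in \cite{csa} to give the right rate as $K\to\infty$, and for every $K$ when $N=3$ and $X=1$.

Storage can be traded for rate. For separately MDS-coded messages this was studied in \cite{coded} without security and in \cite{mds_xs} with security, and \cite{joint} showed that coding the messages jointly can do better. For two servers and two messages, \cite{multiround} found the least storage of a linear scheme at capacity. Outer bounds and non-linear schemes for this case appear in \cite{tian,shannon}, and bounds for general parameters in \cite{guo}. Nomeir and Ulukus \cite{source} brought the question to A-XPIR with linear storage. For $N=4$, $K=2$ and the links $\{1,2\}$, $\{3,4\}$, they gave a region described by two inequalities, and a scheme of rate $\frac13$ that stores $6$ symbols per server for messages of length $4$. Their scheme splits the servers into groups, each of which imitates one unsecured server. They also observed that some links can be added without changing the capacity.

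In this paper, we ask how far links can be added without changing the \emph{storage}. We consider linear schemes with $K=2$. When each link leaves out two servers, we construct schemes that are secure against all such links at once and meet the conditioning bound along the entire trade-off. They do not use grouping. This also gives the exact linear region for the setting of \cite{source}, which is smaller than the region stated there. When the links are all the sets that leave out $g\geq3$ servers, we prove that the conditioning bound is not tight, already for $X=1$. The proof uses the conditioned schemes of $g+1$ different links together.

Section~\ref{sec_model} gives the model. Section~\ref{sec_main} states and proves the results. Section~\ref{sec_example} works them out for four and six servers.

\section{Problem Formulation}\label{sec_model}
There are $N$ servers and two independent messages $W_1,W_2$, uniform on $\F^L$, where $\F$ is a finite field. Server $n$ stores $S_n$. To retrieve $W_k$, the user draws finitely-valued queries $Q_1^{[k]},\ldots,Q_N^{[k]}$, independently of the messages and the storage, and server $n$ returns $A_n^{[k]}$. A scheme is \emph{linear} if the storage is a linear function of the messages and of independent uniform noise, and $A_n^{[k]}$ is a linear function of $S_n$ selected by $Q_n^{[k]}$. The messages may be coded jointly, and the answer length may depend on the query. Privacy, decodability and security require
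\begin{align}
& Q_n^{[1]} \text{ and } Q_n^{[2]} \text{ have the same law}, && n\in[N],\label{privacy}\\
& H(W_k|A_{[N]}^{[k]},Q_{[N]}^{[k]})=0, && k=1,2,\label{decode}\\
& I(W_1,W_2;S_{\cX})=0, && \cX \text{ a link}.\label{secure}
\end{align}
With entropies in symbols of $\F$, and normalized as in \cite{source}, the storage and download per server are
\begin{align}
\alpha=\frac{\sum_n H(S_n)}{2NL},\qquad \beta=\frac{\sum_n H(A_n^{[k]}|Q_n^{[k]})}{NL}.
\end{align}
Thus $H(S_n)$ is a dimension, $H(A_n^{[k]}|Q_n^{[k]})$ is an expected rank, and the rate is $\frac{1}{N\beta}$.

The region $\cR$ is the closure of the set of pairs that are coordinatewise at least the costs of some linear scheme, over all $\F$ and $L$. We write $\cR(N,X)$ when the links are all sets of $X$ servers. In particular, $\cR(g,0)$ is the linear region of unsecured PIR with $g$ servers.

\begin{remark}\label{rem_code}
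The tuple $(S_1,\ldots,S_N)$ is uniform on a linear code $\cC$, and by \eqref{decode} the messages are linear functions on $\cC$. Hence \eqref{secure} holds if and only if every message pair is carried by a codeword that is zero on $\cX$. We specify a storage scheme by linear equations, and a uniformly random solution is stored.
\end{remark}

\begin{remark}\label{rem_condition}
Let $\cZ$ be a subset of a link. Keep only the codewords that are zero on $\cZ$, and delete the servers in $\cZ$. This gives a linear scheme that is secure against $\cX\setminus\cZ$ for each link $\cX\supseteq\cZ$, and no remaining server has larger costs. Taking the direct sum over all $\cZ$ of one size gives, for $X\geq1$ and $g=N-X$,
\begin{align}\label{conditioning}
\cR(N,X)\subseteq\cR(g+1,1)\subseteq\cR(g,0).
\end{align}
The inclusion in $\cR(g,0)$ is the conditioning bound.
\end{remark}

\begin{remark}
Linearity is a real restriction. For the links $\{1,2\}$, $\{3,4\}$, split each message into two additive shares and let each link run the non-linear scheme of \cite{shannon} on one share. This approaches $\beta=\frac34$ with $\alpha\approx0.72$, which Theorem~\ref{thm_two} excludes for linear schemes.
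\end{remark}

\section{Main Results}\label{sec_main}

\begin{theorem}\label{thm_two}
Suppose that every link leaves out at least two servers. Suppose also that the pairs left out by the links of size $N-2$ have non-negative weights that sum to one at every server. Then the linear region $\cR$ for $K=2$ consists of the pairs with $\alpha\geq\frac12$ and
\begin{align}\label{facets}
4m(m-1)\alpha+2m(m+1)\beta\geq 4m^2-1
\end{align}
for all integers $m\geq1$. Its corners are
\begin{align}\label{corners}
(\alpha_m,\beta_m)=\left(\frac{2m-1}{4(m-1)},\ \frac{2m-1}{2m}\right),\quad m\geq2,
\end{align}
and their limit $(\frac12,1)$. In particular, this is $\cR(N,N-2)$ for every $N\geq2$, and it is the region for $N=4$ with the links $\{1,2\}$, $\{3,4\}$.
\end{theorem}

\begin{remark}
For the last setting, \cite{source} gives the region $\beta\geq\frac34$, $\alpha+2\beta\geq2$. This is an outer bound, but it is not achievable: its corner $(\frac12,\frac34)$ violates \eqref{facets} for $m=2$. The scheme of \cite{source} attains the corner $(\alpha_2,\beta_2)=(\frac34,\frac34)$. The linear bound of \cite{shannon} reads $\alpha+3\beta\geq3$ in our normalization, and follows from the cases $m=1,2$.
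\end{remark}

\begin{Proof}
\emph{Achievability.} Fix $m\geq2$. Take distinct $\gamma_1,\ldots,\gamma_N\in\F$ and invertible matrices $D_n=\mathrm{diag}(d_{n1},\ldots,d_{nm})$ with
\begin{align}\label{ratios}
d_{ui}/d_{uj}\neq d_{vi}/d_{vj},\qquad u\neq v,\ i\neq j.
\end{align}
If $|\F|>Nm$, we can take $d_{ni}=\xi^{ni}$ for a primitive element $\xi$.

We use $m\times m$ matrices whose entries are polynomials in $z$ of degree at most one. Each message is such a matrix with zero diagonal, so $L=2m(m-1)$. Server $n$ stores such a matrix $S_n$, with no restriction to zero diagonal, subject to
\begin{align}
&\sum_n S_n=W_1,\qquad \sum_n D_nS_nD_n^{-1}=W_2,\label{store1}\\
&\text{each column of $S_n$ sums to zero at $z=\gamma_n$}.\label{store2}
\end{align}
By \eqref{store2}, any linear combination of the columns of $S_n$ is described by $2m-1$ symbols. Thus a server stores $m(2m-1)$ symbols.

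For security, we solve \eqref{store1} and \eqref{store2} on any two servers $u,v$, with zeros elsewhere. For $i\neq j$, \eqref{store1} is a $2\times2$ system for $S_u(i,j)$ and $S_v(i,j)$, which is invertible by \eqref{ratios}. On the diagonal, \eqref{store1} only requires $S_u(j,j)=-S_v(j,j)$. Then \eqref{store2} prescribes the values of this polynomial at $\gamma_u$ and $\gamma_v$, and we interpolate. By Remark~\ref{rem_code}, any $N-2$ servers learn nothing.

Let $\e_j$ denote the unit vectors. A query is a vector $\tau\in(\F^*)^m$, and the answer is
\begin{align}
S_n(\tau_j\e_j-\tau_m\e_m),\qquad j\in[m-1].
\end{align}
It has $(m-1)(2m-1)$ symbols. The user draws $t$ uniformly from $(\F^*)^m$. To retrieve $W_1$, it sends $t$ to every server and adds the answers. To retrieve $W_2$, it sends $D_n^{-1}t$ to server $n$, multiplies that answer by $D_n$, and adds. Each query is uniform, so \eqref{privacy} holds. In both cases, the user learns $W_k(t_j\e_j-t_i\e_i)$ for all $i,j$. As the diagonal is zero, the $i$th entry of this vector is $t_jW_k(i,j)$. Hence $W_k$ is decoded, and \eqref{corners} is achieved.

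The points $(\alpha_m,\beta_m)$ and $(\alpha_{m+1},\beta_{m+1})$ both meet \eqref{facets} with equality, and $(\alpha_2,\beta_2)$ meets the case $m=1$ with equality. For $\alpha=\frac12$, letting $m\to\infty$ in \eqref{facets} gives $\beta\geq1$. Thus direct sums over a common field, and their limits, cover the stated region.

\emph{Converse.} Let a link leave out exactly two servers, say $1$ and $2$, with storage spaces $\mathcal{S}_1,\mathcal{S}_2$. Let $s$ be the sum of their dimensions and $d$ the sum of their expected answer ranks. We show that $s\geq2L$ and
\begin{align}\label{pair}
m(m-1)s+m(m+1)d\geq(4m^2-1)L.
\end{align}
Summing over the pairs with the given weights, whose total is $N/2$, then yields $\alpha\geq\frac12$ and \eqref{facets}.

By Remark~\ref{rem_code}, some subcode $\cC'\subseteq\mathcal{S}_1\oplus\mathcal{S}_2$, zero on the link, carries each message pair exactly once. Let $\cC_k$ be its subspace where $W_k=0$. Then $\dim\cC_k=L$ and $\cC_1\cap\cC_2=0$. Put $r=s-2L\geq0$, and choose parity-check maps $h_n:\mathcal{S}_n\to\F^r$ such that $(x,y)\in\cC'$ if and only if $h_1x=h_2y$. We call $h_nx$ the syndrome of $x$.

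We first count chains of codewords, much as one counts the minimal indices of a matrix pencil \cite{gantmacher}. For $j\geq1$, let $Z_j$ be the space of sequences $(x_1,\ldots,x_{2j})$ with
\begin{align}
(x_{2i-1},x_{2i})\in\cC_1,\qquad (x_{2i+1},x_{2i})\in\cC_2,
\end{align}
whenever the indices are in range. All terms of a sequence have the same syndrome. Let $P_j\subseteq\F^r$ be the space of these syndromes. The map $(x_t)\mapsto(x_{t+2}-x_t)_{t\leq2j}$ sends $Z_{j+1}$ to sequences in $Z_j$ with zero syndrome. It is injective, because a sequence in its kernel has period two and $(x_1,x_2)\in\cC_1\cap\cC_2$. Hence $\dim P_j\leq\dim Z_j-\dim Z_{j+1}$, and
\begin{align}\label{chains}
\sum_{j\geq1}\dim P_j\leq\dim Z_1=L.
\end{align}

Next, by \eqref{privacy}, there is a Markov chain of queries $q_1,q_2,\ldots$, addressed alternately to servers $1$ and $2$, in which $(q_{2i-1},q_{2i})$ is distributed as a query pair for $W_1$ and $(q_{2i+1},q_{2i})$ as a query pair for $W_2$. Its law is invariant under a shift by two. Let $T_t\subseteq\F^r$ be the space of syndromes of the kernel of the answer map for $q_t$.

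By \eqref{decode}, a codeword of $\cC'$ that gives zero answers to a query pair for $W_k$ lies in $\cC_k$. Every query occurs for both messages, so a kernel vector with zero syndrome lies in $\cC_1\cap\cC_2=0$. Thus $T_t$ has the dimension of the kernel, and the expected codimensions of $T_t$ and $T_{t+1}$ add up to
\begin{align}
\delta=2r-(s-d)=s+d-4L.
\end{align}
For $i\geq0$, let $Y_{i,j}=T_{2i+1}\cap\cdots\cap T_{2i+2j}$. Then $y_j=\E\dim Y_{i,j}$ does not depend on $i$, and $y_j\geq r-j\delta$. Lifting an element of $Y_{i,j}$ to the $2j$ kernels gives a sequence in $Z_j$, so $Y_{i,j}\subseteq P_j$.

For $1\leq i\leq j$, the spaces $Y_{0,j},\ldots,Y_{i-1,j}$ all lie in $T_{2i-1}\cap T_{2i}$. Their sum therefore meets $Y_{i,j}$ inside $Y_{i-1,j+1}$. Adding $Y_{0,j},\ldots,Y_{j,j}$ one at a time gives
\begin{align}
\dim P_j\geq(j+1)y_j-jy_{j+1}.
\end{align}
By \eqref{chains}, $y_j=0$ for large $j$. Summing over $j$, we get
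\begin{align}
L\geq2\sum_{j\geq1}y_j\geq2\sum_{j=1}^m(r-j\delta)=2mr-m(m+1)\delta.
\end{align}
Substituting $r$ and $\delta$ gives \eqref{pair}.
\end{Proof}

\begin{remark}
Servers with the same $D_n$ receive the same query, and security only uses \eqref{ratios} for one pair outside each link. Hence Theorem~\ref{thm_two} also holds with disjoint colluding groups, if every link leaves out two servers from different groups. This includes the collusion sets $\{1,3\}$, $\{2,4\}$ in \cite{source}.
\end{remark}

\begin{theorem}\label{thm_three}
Let $K=2$, $X\geq1$, $g=N-X\geq3$ and $\beta^*=\frac{g+1}{g^2}$. There is a constant $c_g\geq0$, depending only on $g$, such that every $(\alpha,\beta)$ in the linear region $\cR(N,X)$ satisfies $\beta\geq\beta^*$ and
\begin{align}\label{main_bound}
\alpha+c_g(\beta-\beta^*)\geq\frac{g+1}{2g}+\frac{g-2}{2g^2(2g-1)}.
\end{align}
On the other hand,
\begin{align}
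\left(\tfrac{g+1}{2g},\ \beta^*\right)&\in\cR(g,0),\label{plain_point}\\
\left(1-\tfrac{g-1}{2g^2},\ \beta^*\right)&\in\cR(N,X).\label{secure_point}
\end{align}
\end{theorem}

\begin{remark}
The inequality $\beta\geq\beta^*$ is the bound of \cite{csa}. By \eqref{plain_point}, the conditioning bound cannot give \eqref{main_bound}. By \eqref{secure_point}, the download $\beta^*$ is attainable with security, so the loss in \eqref{main_bound} is a loss in storage alone.
\end{remark}

\begin{Proof}
We prove \eqref{main_bound} in five steps and then give the two schemes. The idea is to couple $g+1$ queries to one server. Decodability forces their answers to span a large space, while security and small storage force them to span a smaller one.

\emph{Step 1: A common storage space.} By \eqref{conditioning}, we may take $X=1$ and servers $0,1,\ldots,g$. After a direct sum over their cyclic shifts, all servers have the same storage dimension and the same expected answer rank. Let $\mathcal{S}_n$ be the projection of $\cC$ on server $n$, and let $\cC_0$ be the subcode where both messages are zero.

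A functional on $\mathcal{S}_n$ that vanishes on $\cC_0$ is a function of the messages, so it is zero by \eqref{secure}. Thus each dual space $\mathcal{S}_n^*$ embeds in $\cC_0^*$. Extending the field changes no dimension. Over a large enough field, there is a linear map from $\cC_0^*$ onto a space $\mathcal{S}$ that is bijective on every $\mathcal{S}_n^*$. We use it to identify each $\mathcal{S}_n^*$ with $\mathcal{S}$.

Consider the tuples $(\phi_0,\ldots,\phi_g)\in\mathcal{S}^{g+1}$ for which the functional $\sum_n\phi_n(S_n)$ on $\cC$ has the form $w\cdot W_1+w'\cdot W_2$. This functional vanishes on $\cC_0$, so $\sum_n\phi_n=0$ in $\mathcal{S}$. The vectors $w,w'$ depend linearly on the tuple. Extending these maps to $\mathcal{S}^{g+1}$, we write $w=\sum_na_n\phi_n$ and $w'=\sum_nb_n\phi_n$, with fixed linear maps $a_n,b_n:\mathcal{S}\to\F^L$. For $n\neq l$, put
\begin{align}
a_{nl}&=a_n-a_l,& V^a_{nl}&=V^a_{ln}=\ker a_{nl},\\
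b_{nl}&=b_n-b_l,& V^b_{nl}&=V^b_{ln}=\ker b_{nl}.
\end{align}

Let $\Phi_n\subseteq\mathcal{S}$ be the random row space of the answer of server $n$. By \eqref{privacy}, its law does not depend on the desired message. When $W_1$ is retrieved, \eqref{decode} gives, for every $w\in\F^L$, vectors $\phi_n\in\Phi_n$ such that, for all $l$,
\begin{align}\label{normal}
\sum_{n}\phi_n=0,\quad \sum_{n\neq l}a_{nl}\phi_n=w,\quad \sum_{n\neq l}b_{nl}\phi_n=0.
\end{align}
The same holds for $W_2$ with $a$ and $b$ exchanged, so every statement below has a mirror image.

From now on, dimensions are measured in units of $L/g^2$, so that $\dim\F^L=g^2$. Define $\varepsilon$ and $\eta$ by
\begin{align}\label{units}
\dim\mathcal{S}&=2g^2\alpha=g^2+g+\varepsilon,\nonumber\\
\E\dim\Phi_n&=g^2\beta=g+1+\eta.
\end{align}
We will see that $\eta\geq0$. We write $x\lesssim y$ if $x\leq y+c\eta$ with $c\geq0$ depending only on $g$, and $x\approx y$ if this holds both ways. For random subspaces, $P\sqsubseteq P'$ means $\E\dim((P+P')/P')\approx0$. This relation is transitive and is preserved by sums and linear maps. Random subspaces are \emph{nearly independent} if the map from their direct sum onto their sum has a kernel of expected dimension $\approx0$. This property passes to their subspaces. For a fixed subspace $P\subseteq\mathcal{S}$, let
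\begin{align}
\rho_n(P)=\E\dim(\Phi_n\cap P).
\end{align}

\emph{Step 2: One retrieval.} Let $W_1$ be retrieved, fix $l$, and put $U_l=\sum_{n\neq l}b_{nl}\Phi_n$. Define $\Gamma$ on $\bigoplus_{n\neq l}\Phi_n$ by
\begin{align}
\Gamma(\phi)=\Big(\sum_{n\neq l}a_{nl}\phi_n,\ \sum_{n\neq l}b_{nl}\phi_n\Big).
\end{align}
By \eqref{normal}, its image is $\F^L\times U_l$. Therefore
\begin{align}
\E\dim\ker\Gamma+\E\dim U_l=g+g\eta.
\end{align}
The $g$ numbers $\E\dim b_{nl}\Phi_n$ are each at most $\E\dim U_l$. They add up to at least $g^2$, because they are unchanged when $W_2$ is retrieved, and then the spaces $b_{nl}\Phi_n$ span $\F^L$. It follows that $\eta\geq0$, that is, $\beta\geq\beta^*$, and that
\begin{align}\label{tight}
\E\dim\ker\Gamma\approx0,\quad \E\dim U_l\approx\E\dim b_{nl}\Phi_n\approx g.
\end{align}
With its mirror image, \eqref{tight} gives
\begin{align}\label{pure}
\rho_n(V^a_{nl})\approx\rho_n(V^b_{nl})\approx1,\quad \rho_n(V^a_{nl}\cap V^b_{nl})\approx0.
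\end{align}
It also gives, for each $n\neq l$,
\begin{align}\label{interference}
U_l\sqsubseteq b_{nl}\Phi_n,\qquad U_l\sqsubseteq\sum_{j\neq l}b_{jl}(\Phi_j\cap V^a_{jl}).
\end{align}
For the second relation, note that $\Gamma$ maps $\bigoplus_{j\neq l}(\Phi_j\cap V^a_{jl})$, of expected dimension $\approx g$, into $0\times U_l$.

We now use the first equation in \eqref{normal}, which came from security. Take $l=0$. Let $\Psi$ be the kernel of $\phi\mapsto\sum_{n\geq1}b_{n0}\phi_n$ on $\bigoplus_{n\geq1}\Phi_n$. By \eqref{tight}, $\E\dim\Psi\approx g^2$. Let $\pi(\phi)=\sum_{n\geq1}\phi_n$. By \eqref{normal}, the tuples of $\Psi$ with $\pi(\phi)\in\Phi_0$ form a space of dimension at least $g^2$. Hence $\pi(\Psi)\sqsubseteq\Phi_0$.

By \eqref{interference}, we have $\bigoplus_{n\geq1}\Phi_n\sqsubseteq\Psi+T$, both when $T$ is the summand $\Phi_1$ and when $T=\bigoplus_{j\geq1}(\Phi_j\cap V^a_{0j})$. Applying $\pi$, we obtain, for all $n$,
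\begin{align}
\Phi_n&\sqsubseteq\Phi_0+\Phi_1,\label{two_span}\\
\Phi_n&\sqsubseteq\Phi_0+V,\quad\text{where } V=V^a_{01}+\cdots+V^a_{0g}.\label{mod_V}
\end{align}
By the mirror argument, \eqref{two_span} also holds when $W_2$ is retrieved.

\emph{Step 3: Coupled retrievals.} Draw a retrieval of $W_2$, with row spaces $\Phi'_0,\ldots,\Phi'_g$. For each $n$, draw a retrieval of $W_1$ conditioned on server $n$ receiving the same query, and call its row spaces $\Phi^{(n)}_0,\ldots,\Phi^{(n)}_g$. By \eqref{privacy}, each of these has the law of a retrieval of $W_1$. Also, $\Phi^{(n)}_n=\Phi'_n$.

Fix $j\neq l$. By \eqref{interference}, $b_{nl}\Phi'_n\sqsubseteq b_{jl}\Phi^{(n)}_j$ for $n\neq l$. The spaces on the left span $\F^L$, and those on the right have expected dimension $\approx g$. Hence
\begin{align}\label{independent}
&\text{the $g$ spaces } b_{jl}\Phi_j^{(n)},\ n\neq l,\text{ are nearly independent,}\nonumber\\
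&\text{and their sum has expected dimension}\approx g^2.
\end{align}
In particular, $b_{jl}$ has rank $\approx g^2$, and likewise $a_{jl}$, so
\begin{align}\label{kernel_dim}
\dim V^a_{jl}\approx\dim V^b_{jl}\approx g+\varepsilon.
\end{align}

Let $P\subseteq\mathcal{S}$ be fixed, and put $P'=P\cap V^b_{jl}$. The spaces $b_{jl}(\Phi_j^{(n)}\cap P)$, $n\neq l$, are nearly independent and lie in $b_{jl}P$. Thus
\begin{align}
g\big(\rho_j(P)-\rho_j(P')\big)\lesssim\dim P-\dim P'.
\end{align}
The mirror inequality applied to $P'$, together with \eqref{pure}, gives $g\rho_j(P')\lesssim\dim P'$. Adding the two, we have, for every server $j$ and every fixed $P$,
\begin{align}\label{spread}
g\,\rho_j(P)\lesssim\dim P.
\end{align}

\emph{Step 4: The span is large.} Put $G_n=\Phi_0^{(n)}$ and $G=G_0+\cdots+G_g$. Define
\begin{align}
\omega_a=\sum_{l=2}^g\rho_0(V^a_{01}\cap V^a_{0l}),\quad
\omega_b=\sum_{l=2}^g\rho_0(V^b_{01}\cap V^b_{0l}).
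\end{align}
For $l\geq2$, write $o_l=\rho_0(V^b_{01}\cap V^b_{0l})$. By rank-nullity,
\begin{align}
\dim G={}&\dim b_{01}G+\dim b_{0l}(G\cap V^b_{01})\nonumber\\
&+\dim(G\cap V^b_{01}\cap V^b_{0l}).
\end{align}
The first term has expectation $\approx g^2$ by \eqref{independent}. The space in the second term contains the $g$ nearly independent spaces $b_{0l}(G_n\cap V^b_{01})$, $n\neq l$. Each has expected dimension $\approx1-o_l$ by \eqref{pure}. The third term has expectation at least $o_l$. Thus $\E\dim G\gtrsim g^2+g-(g-1)o_l$, and averaging over $l$ gives
\begin{align}\label{large}
\E\dim G\gtrsim g^2+g-\omega_b.
\end{align}

\emph{Step 5: The span is small.} Applying \eqref{mod_V} to the $n$th retrieval of $W_1$ gives $\Phi'_n\sqsubseteq G_n+V$. Since $G_n$ and $\Phi'_n$ have the same expected dimension,
\begin{align}\label{extra}
\E\dim\frac{G_n+\Phi'_n+V}{\Phi'_n+V}&\approx\rho_n(V)-\rho_0(V)\nonumber\\
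&\lesssim\tfrac1g\dim V-\rho_0(V),
\end{align}
where the last step is \eqref{spread}. Also, $\Phi'_0=G_0$, so \eqref{two_span} gives
\begin{align}
\Phi'_n\sqsubseteq\Phi'_0+\Phi'_1\sqsubseteq G_0+G_1+V.
\end{align}
Start from $G_0+G_1+V$, whose expected dimension is $\lesssim\dim V+2(g+1-\rho_0(V))$, and add $G_2,\ldots,G_g$ using \eqref{extra}. This gives
\begin{align}\label{small}
\E\dim G\lesssim2(g+1)+f(V),
\end{align}
where
\begin{align}
f(P)=\left(2-\tfrac1g\right)\dim P-(g+1)\rho_0(P).
\end{align}

The function $f$ has three properties:
\begin{align}
f(P+P')&\leq f(P)+f(P')-f(P\cap P'),\label{f1}\\
f(P)&\gtrsim(g-2)\rho_0(P),\label{f2}\\
f(V^a_{0l})&\approx g-2+\left(2-\tfrac1g\right)\varepsilon.\label{f3}
\end{align}
Here, \eqref{f1} holds because $\Phi_0\cap(P+P')$ contains $(\Phi_0\cap P)+(\Phi_0\cap P')$, \eqref{f2} follows from \eqref{spread}, and \eqref{f3} follows from \eqref{pure} and \eqref{kernel_dim}. Build $V$ by adding $V^a_{01},\ldots,V^a_{0g}$ in order. The intersection that appears in \eqref{f1} at step $l\geq2$ contains $V^a_{01}\cap V^a_{0l}$. Therefore
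\begin{align}\label{fV}
f(V)\lesssim g(g-2)+(2g-1)\varepsilon-(g-2)\omega_a.
\end{align}
Combining \eqref{large}, \eqref{small} and \eqref{fV},
\begin{align}
(2g-1)\varepsilon\gtrsim g-2+(g-2)\omega_a-\omega_b.
\end{align}
Averaging this with its mirror image, and using $g\geq3$,
\begin{align}
(2g-1)\varepsilon\gtrsim g-2+\frac{g-3}{2}(\omega_a+\omega_b)\geq g-2.
\end{align}
By \eqref{units}, this is \eqref{main_bound}. It passes to the closure, since $c_g$ does not depend on $\F$ or $L$.

\emph{The unsecured scheme.} We follow the cyclic two-message code of \cite{joint}, placing both uncoded messages on one server. Let $L=g$, with symbol indices modulo $g$. Server $0$ stores both messages. Server $n\in[g-1]$ stores $W_1(i+n)+W_2(i)$ for all $i$. The user draws a uniform index $t$ and downloads $W_1(t),W_2(t)$ from server $0$. From server $n$, it downloads the symbol with $i=t$ to retrieve $W_1$, and the symbol with $i=t-n$ to retrieve $W_2$. Every server sees a uniform index, and the desired message is decoded by subtraction. The total storage is $g(g+1)$ and the total download is $g+1$, which gives \eqref{plain_point}.

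\emph{The secure scheme.} As in cross subspace alignment \cite{csa}, we tie different message symbols to different evaluation points. Take distinct field elements $\gamma_1,\ldots,\gamma_N$, $x_1,\ldots,x_g$, $y_1,\ldots,y_{g-1}$. In $\F^{g+1}$, with basis $\e_0,\ldots,\e_g$, put $u_{1i}=\e_i$ and $u_{2i}=\e_i+\e_0$ for $i\in[g]$. Message $W_k$ has the $L=g^2$ symbols $w_{kil}$, where $i\in[g]$ and $0\leq l<g$.

Server $n$ stores a vector $s_n\in\F^{g+1}$ and scalars $c_{nkil}$, $l\geq1$, such that, for all polynomials $p$ of degree less than $g$,
\begin{align}
\sum_np(\gamma_n)s_n&=\sum_{k,i}p(x_i)w_{ki0}u_{ki},\label{sec1}\\
\sum_np(\gamma_n)c_{nkil}&=p(y_l)w_{kil}.\label{sec2}
\end{align}
These Vandermonde systems can be solved on any $g$ servers, so the storage is $X$-secure. A server stores $g+1+2g(g-1)$ symbols.

A query consists of non-zero scalars $\tau_{kil}$, $l\geq1$. The answer is
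\begin{align}
A_n=s_n+\sum_{k,i}\sum_{l\geq1}\tau_{kil}c_{nkil}u_{ki}\in\F^{g+1}.
\end{align}
Let $\theta$ be the desired index and $\bar\theta$ the other one. The user draws independent uniform $t_{kil}\in\F^*$ and sends to server $n$
\begin{align}
\tau_{\theta il}=t_{\theta il},\qquad \tau_{\bar\theta il}=t_{\bar\theta il}\frac{\gamma_n-y_l}{\gamma_n-x_i}.
\end{align}
The query is uniform, so \eqref{privacy} holds.

Let $p_1,\ldots,p_g$ be any polynomials of degree less than $g$. There is a vector $\phi(z)$ of $g+1$ such polynomials with $\phi\cdot u_{\theta i}=p_i$ and $\phi(x_i)\cdot u_{\bar\theta i}=0$ for all $i$. Indeed, $\e_0$ and the $u_{\theta i}$ form a basis, and $u_{\bar\theta i}=u_{\theta i}\pm\e_0$, so the second condition only prescribes $\phi\cdot\e_0$ at the $g$ points $x_i$.

Now $(\phi(z)\cdot u_{\bar\theta i})\frac{z-y_l}{z-x_i}$ is a polynomial of degree less than $g$ that vanishes at $y_l$. By \eqref{sec1} and \eqref{sec2}, all undesired terms cancel in $\sum_n\phi(\gamma_n)\cdot A_n$, which equals
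\begin{align}
\sum_i\Big(p_i(x_i)w_{\theta i0}+\sum_{l\geq1}t_{\theta il}\,p_i(y_l)w_{\theta il}\Big).
\end{align}
Choosing the $p_i$ by interpolation isolates each symbol of $W_\theta$. This gives \eqref{secure_point} and completes the proof.
\end{Proof}

\begin{corollary}
For linear schemes with $K=2$, $X\geq1$ and $N-X\geq2$, we have $\cR(N,X)=\cR(N-X,0)$ if and only if $N-X=2$.
\end{corollary}

\section{Illustrative Example}\label{sec_example}
Let $N=4$, and let all six pairs of servers be links. The grouping of \cite{asymmetric,source} cannot form two groups here, since a group must not lie inside a link. We use Theorem~\ref{thm_two} with $m=2$ over $\F_5$, taking $\gamma_n=n$ and $D_n=\mathrm{diag}(n,1)$.

Server $n$ stores four polynomials $p_n,x_n,y_n,r_n$ of degree at most one, with
\begin{align}
p_n(n)+y_n(n)=0,\qquad x_n(n)+r_n(n)=0.
\end{align}
This amounts to $6$ symbols. The shares satisfy $\sum_np_n=\sum_nr_n=0$, and the messages, of $4$ symbols each, are
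\begin{align}
W_1&=\Big(\sum_nx_n,\ \sum_ny_n\Big),\\
W_2&=\Big(\sum_nn\,x_n,\ \sum_nn^{-1}y_n\Big).
\end{align}
On a query $\tau\in\F_5^*$, server $n$ returns $(\tau p_n-x_n,\ \tau y_n-r_n)$. These two polynomials sum to zero at $z=n$, so the answer has $3$ symbols. Table~\ref{tab_queries} lists the queries.

\begin{table}[t]
\centering
\caption{Queries, with $t$ uniform on $\F_5^*$.}
\begin{tabular}{|c|c|c|}
\hline
& Want $W_1$ & Want $W_2$\\ \hline
Server 1 & $t$ & $t$\\ \hline
Server 2 & $t$ & $3t$\\ \hline
Server 3 & $t$ & $2t$\\ \hline
Server 4 & $t$ & $4t$\\ \hline
\end{tabular}
\label{tab_queries}
\end{table}

For $W_1$, the answers add up to $(-\sum_nx_n,\ t\sum_ny_n)$. For $W_2$, the user multiplies the first polynomial from server $n$ by $n$ before adding, and gets $(-\sum_nn\,x_n,\ t\sum_nn^{-1}y_n)$. The rate is $\frac13$. Thus the message length, storage and rate of the scheme in \cite{source} are kept with six links in place of two.

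The situation changes when the links leave out three servers. Consider the six-server example of \cite{source}, with the links $\{1,2,3\}$, $\{4,5,6\}$, and take $K=2$ and no collusion. Split each message into two additive shares, and let each link run the unsecured scheme of Theorem~\ref{thm_three} on one share. This gives $(\alpha,\beta)=(\frac23,\frac49)$. If all triples become links, $\beta=\frac49$ is still achievable, but the least storage of linear schemes at this download satisfies
\begin{align}
\frac23<\frac{61}{90}\leq\alpha\leq\frac89.
\end{align}
The same bounds hold for $N=4$ and $X=1$.

\section{Conclusion}
We determined when security against all sets of $X$ servers changes the storage-rate region of linear two-message PIR with $N-X\geq2$ servers. For $N-X=2$ it does not, and the region is an explicit polygon, which is also the linear region of the two-link setting in \cite{source}. For $N-X\geq3$, the best download per server is unchanged, but the storage needed to approach it is strictly larger. In that case our lower and upper bounds on the storage do not match. The exact value is open, as are the corresponding questions for more messages and for non-linear schemes.

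\begin{thebibliography}{13}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
\newblock Private information retrieval.
\newblock {\em Jour. of the ACM}, 45(6):965--981, 1998.

\bibitem{c_pir}
H.~Sun and S.~A. Jafar.
\newblock The capacity of private information retrieval.
\newblock {\em IEEE Trans. Info. Theory}, 63(7):4075--4088, 2017.

\bibitem{csa}
Z.~Jia, H.~Sun, and S.~A. Jafar.
\newblock Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval.
\newblock {\em IEEE Trans. Info. Theory}, 65(9):5783--5798, 2019.

\bibitem{asymmetric}
M.~Nomeir, S.~Vithana, and S.~Ulukus.
\newblock Asymmetric $X$-secure $T$-private information retrieval: More databases is not always better.
\newblock In {\em CISS}, 2024.

\bibitem{coded}
K.~Banawan and S.~Ulukus.
\newblock The capacity of private information retrieval from coded databases.
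\newblock Available online at arXiv:1609.08138.

\bibitem{mds_xs}
Z.~Jia and S.~A. Jafar.
\newblock $X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers.
\newblock Available online at arXiv:1908.10854.

\bibitem{joint}
H.~Sun and C.~Tian.
\newblock Breaking the MDS-PIR capacity barrier via joint storage coding.
\newblock {\em Information}, 10(9):265, 2019.

\bibitem{multiround}
H.~Sun and S.~A. Jafar.
\newblock Multiround private information retrieval: Capacity and storage overhead.
\newblock {\em IEEE Trans. Info. Theory}, 64(8):5743--5754, 2018.

\bibitem{tian}
C.~Tian.
\newblock On the storage cost of private information retrieval.
\newblock {\em IEEE Trans. Info. Theory}, 66(12):7539--7549, 2020.

\bibitem{shannon}
C.~Tian, H.~Sun, and J.~Chen.
\newblock A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems.
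\newblock Available online at arXiv:2301.02155.

\bibitem{guo}
T.~Guo, R.~Zhou, and C.~Tian.
\newblock New results on the storage-retrieval tradeoff in private information retrieval systems.
\newblock Available online at arXiv:2008.00960.

\bibitem{source}
M.~Nomeir and S.~Ulukus.
\newblock Storage-rate trade-off in A-XPIR.
\newblock Available online at arXiv:2601.14202.

\bibitem{gantmacher}
F.~R. Gantmacher.
\newblock {\em The Theory of Matrices}, volume~2.
\newblock Chelsea, 1959.

\end{thebibliography}
\end{document}
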